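\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Stable Mass Transportation with Finitely Many\\ Deterministic Underactuated Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Density feedback makes a continuum of deterministic agents follow the Fokker--Planck--Kolmogorov equation of a stochastic port-Hamiltonian model. A real ensemble is finite and has no density. We construct a static feedback for $N$ identical, possibly underactuated agents, each of which senses only a ball of prescribed radius. We assume that the reference model satisfies a uniform H\"ormander condition and, on $\R^n$, growth and confinement conditions. For large $N$ and almost every initial configuration, the empirical distribution then approaches the target exponentially fast, up to a small error, and stays there for all time. On sufficiently smooth observables the error is $O(N^{-p})$ for any prescribed $p<1$ on $\R^n$, where no exponent above one is possible, and for any prescribed $p<\infty$ on the torus. Independent samples from the target give only $N^{-1/2}$. The estimates are input-to-state estimates with respect to bounded disturbance signals. The feedback is smooth outside a closed null set of configurations. In dimension at least two, no closed loop that evolves all collision-free configurations continuously and without collisions can satisfy these estimates.
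\end{abstract}

\section{Introduction}\label{sec:intro}

Density control replaces a large ensemble by a continuum and designs a feedback for its density. Wu, Lin and Feng \cite{WLF} recently gave such a design for nonlinear agents with drift. A state feedback first puts the agent dynamics into port-Hamiltonian form. A term proportional to $\nabla\ln\rho$ then turns the continuity equation into the Fokker--Planck--Kolmogorov (FPK) equation of a degenerate diffusion, whose law converges to the target $\pi$. The aim is mass transportation that is stable, robust and decentralized, and that injects no noise.

The convergence results of \cite{WLF} concern the continuum. For $N$ agents it is proposed there to estimate $\rho$ from nearby agents with a kernel, and the resulting closed loop is not analyzed. This step is delicate on an infinite horizon. The relative entropy of an empirical measure is infinite, and the usual mean-field estimates deteriorate with time. The finite system is an invertible flow with no smoothing, so a comparison with the continuum cannot simply be restarted. Moreover, an underactuated agent cannot cancel its drift. The ensemble keeps moving and shearing at equilibrium, and there is no evident discrepancy that decreases along the motion.

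This paper solves the finite problem with a different density term, for reference models that satisfy a uniform H\"ormander condition and, on $\R^n$, growth and confinement conditions. We do not estimate the density. In each cell of a fixed cover, the agents choose their inputs so that finitely many empirical moments obey the FPK equation within a tolerance \emph{at every instant}. Stability is then inherited from the linear FPK equation for as long as the closed-loop solution exists.

The difficulty moves to existence, because the tolerance cannot be met at certain degenerate configurations. We show that these form a set of codimension at least three. We also choose the inputs so that the closed-loop vector field $V$ on configuration space satisfies, locally,
\[
\dv V\ge c|V|^2-C .
\]
Together these two facts imply that almost no trajectory ever reaches a degenerate configuration.

Several lines of work are close to ours. At the continuum level, nonholonomic agents are treated in \cite{EB,EGP}. For finite ensembles, Kalise, Moschen and Pavliotis \cite{KMP} consider noisy, fully actuated agents on the torus. They prove local stabilization in mean square, down to the sampling error, on horizons exponentially long in $N$. Their agents have intrinsic interactions, which ours do not. Chen and Garcia de Marina \cite{CG} regulate finitely many spatial moments of a swarm with polynomial velocity fields.

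Deterministic particle approximations of diffusions go back at least to \cite{DM}. Maoutsa, Reich and Opper \cite{MRO} combine them with score matching \cite{Hyv}, and our feedback is built from estimators of that kind. Long-time results for finitely many particles are available for Stein variational gradient descent, which is fully actuated. Banerjee, Balasubramanian and Ghosal \cite{BBG} obtain the rate $N^{-1/2}$ for time averages, and He et al.\ \cite{HBBG} extend their method to a regularized version. The idea that the divergence of the $N$-particle field is a positive term plus a self-interaction term comes from these two papers. The uniform-in-time results of \cite{BBK} concern time averages, or finitely many moments that satisfy a closed equation. Teolis and de Hoop \cite{TdH} prove last-iterate consistency with a target-adapted kernel, for which a discrepancy does decrease along the flow. To our knowledge, none of these works gives pathwise bounds for all times for underactuated agents with drift.

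The contributions are as follows.
\begin{enumerate}
\item Under the conditions above, and for large $N$, we construct a static feedback with any prescribed sensing radius. From almost every initial configuration it gives an exponential input-to-state estimate that holds for all $t\ge0$. The remaining error on sufficiently smooth observables is $O(N^{-p})$, for any prescribed $p<1$ on $\R^n$ and any prescribed $p$ on the torus (Theorems \ref{thm:Rn} and \ref{thm:torus}). The expected control effort obeys the entropy bound of the continuum design, up to terms that vanish with $N$ (Theorem \ref{thm:effort}).
\item We show that no exponent above one is possible on $\R^n$ (Proposition \ref{prop:lower}). For $n\ge2$, a degree argument rules out all closed loops that act continuously on collision-free configurations, even centralized and time-varying ones (Theorem \ref{thm:obstruction}).
\end{enumerate}

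Section \ref{sec:problem} formulates the problem and Section \ref{sec:ref} states the main results. Section \ref{sec:one} proves the divergence inequality, and Section \ref{sec:swarm} derives the main results from it. Section \ref{sec:limits} contains the impossibility results and Section \ref{sec:examples} the examples. Two lemmas of a standard nature are proved in the Appendix.

\emph{Notations}: $M$ is $\R^n$ or $\T^n=\R^n/\mathbb{Z}^n$. A vector field acts on functions by $Za=Z\cdot\nabla a$. We identify a density with its measure and write $\mu(a)=\int a\dd\mu$ and $|a|_\mu=\mu(a^2)^{1/2}$. For a signed measure $\nu$ and an integer $s$, we let $\|\nu\|_{-s}$ be the supremum of $\nu(\varphi)$ over all $\varphi\in C_c^\infty(M)$ with
\[
\|\varphi\|_{C^s}\le1\quad\text{if }M=\R^n,\qquad \|\varphi\|_{H^s}\le1\quad\text{if }M=\T^n .
\]
We call such a $\varphi$ a unit observable. Unless stated otherwise, constants $c,C>0$ do not depend on $N$, on time, on the configuration or on the disturbance.

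\section{Problem formulation}\label{sec:problem}

Consider $N$ agents
\begin{equation}\label{sys}
\dot x^i=f(x^i)+g(x^i)u^i+d^i(t),\qquad x^i\in M,\quad u^i\in\R^m,
\end{equation}
with $f$ and $g$ smooth. A \emph{disturbance} is a family of continuous functions $d^i:[0,\infty)\to\R^n$ with $\bar d:=\sup_{i,t}|d^i(t)|\le1$. The configuration is $\bx=(x^1,\dots,x^N)$. Its empirical measure is $\mu=\frac1N\sum_i\delta_{x^i}$, written $\mu_t$ at time $t$.

A \emph{local feedback of radius $\epsilon$} is a rule $u^i=u(x^i,\mu)$ that depends on $\mu$ only through its restriction to the ball $B_\epsilon(x^i)\subset M$. The rule is the same for all agents and may depend on $N$. It uses no labels, clock, memory or randomness. We require the inputs to be defined and smooth in $\bx$ outside a closed Lebesgue-null subset of $M^N$. Closed-loop solutions are classical solutions in the complement of that set.

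The problem is the following.
\begin{quote}
\emph{Given a target density $\pi$ and a radius $\epsilon$, find a local feedback under which $\mu_t$ approaches $\pi$ at a rate independent of $N$, and afterwards stays as close to $\pi$ as $N$ points allow.}
\end{quote}
A natural benchmark is a set of $N$ independent samples from $\pi$. This is the steady state of independent agents driven by the reference noise. Its root mean square error on a nonconstant observable is of order $N^{-1/2}$.

\section{Reference dynamics and main results}\label{sec:ref}

\subsection{Stochastic port-Hamiltonian reference dynamics}

Let $\pi=e^{-H}$ be a probability density on $M$, with $H$ smooth. We make the following assumptions.

\textbf{Assumption H1.} There are a smooth map $v:M\to\R^m$ and finitely many smooth maps $w_j:M\to\R^m$, $j\ge1$, such that
\[
F=f+gv,\qquad h_j=gw_j,\qquad R=\sum_{j\ge1}h_jh_j^\top
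\]
satisfy $\dv(\pi F)=\dv(R\nabla\pi)$.

The reference model is the FPK equation
\begin{equation}\label{FPK}
\partial_t\rho+\dv(\rho F)=\dv(R\nabla\rho).
\end{equation}
Its generator is $L\psi=F\psi+\dv(R\nabla\psi)=h_0\psi+\sum_{j\ge1}h_j(h_j\psi)$, where $h_0=F+\sum_{j\ge1}(\dv h_j)h_j$. We write $P_t$ for its Markov semigroup.

\textbf{Assumption H2.} Among the fields $h_j$, $j\ge1$, and their iterated brackets with $h_0,h_1,\dots$, there are finitely many fields $Y_k$ with $\sum_kY_kY_k^\top\succeq cI$ on $M$.

\textbf{Assumption H3} (only for $M=\R^n$)\textbf{.} There is a smooth function $W\ge1+|x|^2$ with $F\cdot\nabla W\le-cW+C$. The functions $h_j$ ($j\ge1$), $\nabla F$, $\nabla^2H$ and $\nabla^2W$ are bounded, and so is each of their derivatives.

On the torus we set $W\equiv1$. We comment briefly on the assumptions.
\begin{itemize}
\item H1 holds when $F=(J-R)\nabla H$ with $J$ skew-symmetric and divergence free. This is the structure matching of \cite{WLF}, with $R$ factored smoothly through $g$. The continuum feedback is then $u=v-\sum_j(h_j\ln\rho)w_j$.
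\item H2 is the parabolic H\"ormander condition in uniform form. On the torus the uniformity is automatic.
\item H3 says that $F$ pulls an isolated agent back from infinity. It does not require $H$ to be convex.
\end{itemize}

We use H2 only through the following consequence of known results, proved in the Appendix.

\begin{lem}\label{lem:ref}
Under these assumptions $\pi$ is invariant for $P_t$, and there is $\lambda>0$ with the following property. For each integer $s\ge0$ there are $C$ and $Q\ge1$ such that every unit observable satisfies, for all $t\ge0$,
\begin{align*}
\|P_t\varphi-\pi(\varphi)\|_{H^s}&\le Ce^{-2\lambda t}&&\text{if }M=\T^n,\\
\textstyle\sum_{k\le s}|\nabla^k(P_t\varphi-\pi(\varphi))(x)|&\le Ce^{-2\lambda t}W(x)^Q&&\text{if }M=\R^n .
\end{align*}
\end{lem}

\subsection{Main results}

In the theorems below, $\lambda>0$ depends only on the reference model.

\begin{thm}\label{thm:Rn}
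Let $M=\R^n$ and assume H1--H3. Fix $\epsilon>0$, $p\in(0,1)$ and an integer $s\ge2+\frac n2+\frac{p(n+4)}{1-p}$. There are $q$, $C$ and $N_0$ such that for each $N\ge N_0$ there is a local feedback of radius $\epsilon$ with the following property. For every disturbance and almost every initial configuration, the closed-loop solution exists for all $t\ge0$ and satisfies
\begin{equation}\label{main1}
\|\mu_t-\pi\|_{-s}\le Ce^{-\lambda t}\mu_0(W^q)+C(N^{-p}+\bar d)\qquad\text{for all }t\ge0 .
\end{equation}
Moreover, if $\rho_t=\mu_0P_t$ is the solution of \eqref{FPK} starting from $\mu_0$, then
\begin{equation}\label{main1b}
\|\mu_t-\rho_t\|_{-s}\le C(N^{-p}+\bar d)\big(1+e^{-\lambda t}\mu_0(W^q)\big)\qquad\text{for all }t\ge0 .
\end{equation}
\end{thm}

\begin{thm}\label{thm:torus}
Let $M=\T^n$ and assume H1--H2. Fix $\epsilon>0$ and an integer $s>2+\frac n2$, and put $p=\frac{s-2-n/2}{2n+5}$. There are $C$ and $N_0$ such that for each $N\ge N_0$ there is a local feedback of radius $\epsilon$ with the following property. For every disturbance and almost every initial configuration, the closed-loop solution exists for all $t\ge0$ and satisfies
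\begin{equation}\label{main2}
\|\mu_t-\pi\|_{-s}\le Ce^{-\lambda t}\|\mu_0-\pi\|_{-s}+C(N^{-p}+\bar d)\qquad\text{for all }t\ge0 .
\end{equation}
\end{thm}

Both feedbacks have the form $u=v+\sum_j\vartheta_jw_j$, where $\vartheta_j$ replaces $-h_j\ln\rho$. At $\rho=\pi$ the latter equals $h_jH$. In the continuum, entropy dissipation bounds the effort spent beyond this steady input:
\[
\int_0^\infty\sum_j|h_j\ln\rho_t+h_jH|_{\rho_t}^2\dd t\le\KL(\rho_0\|\pi).
\]
Our feedback need not be bounded near its singular set, but it nearly obeys the same bound.

\begin{thm}\label{thm:effort}
In Theorem \ref{thm:Rn} or \ref{thm:torus}, let $\bar d=0$. Let the initial states be independent with density $\rho_0$, where $\KL(\rho_0\|\pi)$ and $\rho_0(W^q)$ are finite. There are $a,C>0$, independent of $N$ and $\rho_0$, such that for all $T>0$,
\[
\mathbb{E}\int_0^T\sum_j|\vartheta_j-h_jH|_{\mu_t}^2\dd t\le(1+CN^{-a})\KL(\rho_0\|\pi)+CN^{-a}\big(T+\rho_0(W^q)\big).
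\]
\end{thm}

\begin{rem}
The initial configuration in Theorems \ref{thm:Rn} and \ref{thm:torus} need not resemble a sample from a smooth density. All agents may start in an arbitrarily small ball. The exceptional null set may depend on the disturbance. The constants $C$ and $N_0$ depend on $n$, $\epsilon$, $p$, $s$ and the model, and we do not estimate them.
\end{rem}

\section{Density feedback along one vector field}\label{sec:one}

\subsection{Score matching within a tolerance}

Let $Z$ be a smooth, compactly supported vector field on $M$. Let $\cV$ be a space of smooth functions of dimension at most $K$, where $K\ge1$ is an integer, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A configuration determines an operator $G\succeq0$ on $\cV$ and a vector $b\in\cV$ by
\[
\langle a,Ga'\rangle=\mu(aa'),\qquad\langle b,a\rangle=\mu(\dv(aZ)).
\]
If $\mu$ were a smooth positive density, $\theta=-Z\ln\mu$ would satisfy $\mu(\theta a)=\langle b,a\rangle$ for all $a$. We therefore want to solve $G\theta=b$ approximately. For $\tau\ge0$ put
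\[
r_\tau=(I+\tau G)^{-1}b,\qquad\theta_\tau=\tau r_\tau,\qquad y_\tau=\partial_\tau\theta_\tau=(I+\tau G)^{-2}b .
\]
Here $\theta_\tau$ is the ridge estimator with penalty $1/\tau$, and $r_\tau=b-G\theta_\tau$ is its residual. Given a smooth tolerance $\delta:M^N\to(0,\infty)$, let
\[
z_\tau=\|r_\tau\|^2/\delta^2 .
\]
This is nonincreasing in $\tau$, and we call its limit $z_\infty$.

Morozov's discrepancy principle \cite{Mor} would choose $\tau$ with $z_\tau=1$. That value can depend very sharply on the configuration, so we average over the threshold. Fix a smooth nondecreasing function $\zeta$ with $\zeta=0$ on $(-\infty,1]$, $\zeta(2)=\frac12$ and $\zeta=1$ on $[3,\infty)$. We choose it so that $\zeta'\le1$, with $\zeta'$ nondecreasing on $[1,2]$ and nonincreasing on $[2,3]$. Outside the singular set $\sS=\{\bx:z_\infty\ge1\}$ define
\begin{equation}\label{theta}
\theta=\int_0^\infty\zeta(z_\tau)\,y_\tau\dd\tau\in\cV,\qquad r=b-G\theta .
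\end{equation}

Write $\partial_i=Z(x^i)\cdot\nabla_{x^i}$ for the derivative along $Z$ in the state of agent $i$, and put
\[
[a]=\sup_M\big(|Za|+|Z\dv(aZ)|\big).
\]
We need two conditions, with the same number $\Gamma>0$ at every configuration.
\begin{itemize}
\item[(C1)] $[a]\le\Gamma(|a|_\mu+\delta\|a\|)$ for all $a\in\cV$.
\item[(C2)] There is $\omega\in\cV$ with $\|\omega\|\le\Gamma$ and $\partial_i\delta=\omega(x^i)/N$ for all $i$.
\end{itemize}

\begin{prop}\label{prop:key}
Assume (C1), (C2) and $\kappa:=40K\Gamma/N\le\frac14$. Then:
\begin{enumerate}
\item[(i)] $\sS$ is closed and has Hausdorff dimension at most $Nn-3$, and $\theta$ depends smoothly on $\bx\notin\sS$;
\item[(ii)] outside $\sS$ we have $\|r\|\le\min(2\delta,\|b\|)$;
\item[(iii)] outside $\sS$ the vector field $V_Z(\bx)=\big(\theta(x^i)Z(x^i)\big)_{i=1}^N$ satisfies
\[
\tfrac1N\dv V_Z\ge(1-\kappa)|\theta|_\mu^2-\kappa .
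\]
\end{enumerate}
\end{prop}

No lower bound on $G$ is assumed. This is what makes (iii) useful near $\sS$.

\subsection{Proof of Proposition \ref{prop:key}}

In this proof a dot denotes $\partial_\tau$.

\emph{Step 1: the singular set.} The function $z_\infty=\inf_\tau z_\tau$ is upper semicontinuous, so $\sS$ is closed. Near a point outside $\sS$, the integrand in \eqref{theta} vanishes beyond a fixed $\tau$. Hence $\theta$ is smooth there.

Let $\bx\in\sS$ and let $a=\lim_{\tau\to\infty}r_\tau$. This is the orthogonal projection of $b$ onto $\ker G$. Thus $a(x^i)=0$ for all $i$, and $\|a\|\ge\delta$. If $k$ agents have $Za(x^i)\ne0$, then (C1) gives
\[
\delta\|a\|\le\|a\|^2=\langle b,a\rangle=\mu(Za)\le\frac kN\Gamma\delta\|a\| .
\]
So $k\ge N/\Gamma\ge K+3$. For a set $\mathcal I$ of $K+3$ indices, consider
\[
\{(a,\bx)\in\cV\times M^N:\ a(x^i)=0\text{ and }Za(x^i)\ne0\text{ for }i\in\mathcal I\}.
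\]
This is a submanifold of codimension $K+3$, because the $i$-th equation has nonzero derivative in $x^i$ and does not involve the other agents. Its dimension is at most $Nn-3$. The projections of these finitely many manifolds cover $\sS$, which proves (i).

\emph{Step 2: an averaging formula.} From now on $\bx\notin\sS$. Let $\nu$ be the compactly supported probability measure on $[0,\infty)$ with $\nu((\tau,\infty))=\zeta(z_\tau)$. On $(0,\infty)$ it has the density $-\zeta'(z_\tau)\dot z_\tau$, which vanishes unless $1\le z_\tau\le3$. It has an atom at $0$ only if $z_0<3$. Since $\theta_0=0$, Fubini's theorem gives
\[
\theta=\int\theta_\tau\dd\nu,\qquad r=\int r_\tau\dd\nu .
\]
As $\|r_\tau\|\le\|b\|$, this proves (ii).

Put $A_\tau=|\theta_\tau|_\mu^2$, $D_\tau=\langle b,\theta_\tau\rangle$ and $D=\langle b,\theta\rangle$. From $b=G\theta_\tau+r_\tau$ and $\dot D_\tau=\langle b,y_\tau\rangle=\delta^2z_\tau$ we obtain
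\begin{equation}\label{ids}
D_\tau=A_\tau+\tau\delta^2z_\tau,\qquad\dot A_\tau=-\tau\delta^2\dot z_\tau,\qquad D=\int D_\tau\dd\nu=\delta^2\int_0^\infty z_\tau\zeta(z_\tau)\dd\tau .
\end{equation}
By Jensen's inequality, $|\theta|_\mu^2\le\int A_\tau\dd\nu\le D$.

\emph{Step 3: splitting the divergence.} The function $\theta$ is evaluated at $x^i$, and its coefficients also depend on $x^i$. Therefore
\[
\frac1N\dv V_Z=\mu(\dv(\theta Z))+\frac1N\sum_i(\partial_i\theta)(x^i)=D+E_1+E_2+E_3,
\]
where, by differentiating \eqref{theta},
\begin{align*}
E_1&=\frac1N\sum_i\int(\partial_i\theta_\tau)(x^i)\dd\nu,\\
E_2&=\frac1{N\delta^2}\sum_i\int_0^\infty\zeta'(z_\tau)\,\partial_i\|r_\tau\|^2\,y_\tau(x^i)\dd\tau,\\
E_3&=-\frac2{N\delta}\sum_i\partial_i\delta\int_0^\infty z_\tau\zeta'(z_\tau)\,y_\tau(x^i)\dd\tau .
\end{align*}
Differentiating $(I+\tau G)r_\tau=b$ gives $\partial_ir_\tau=\frac1N(I+\tau G)^{-1}\xi_i$, where $\xi_i\in\cV$ is defined by
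\begin{equation}\label{xi}
\langle\xi_i,a\rangle=\big(Z\dv(aZ)-\theta_\tau Za-aZ\theta_\tau\big)(x^i).
\end{equation}

\emph{Step 4: the term $E_1$.} This is the self-interaction at a fixed penalty; compare \cite{HBBG}. Fix $\tau>0$ with $z_\tau\ge1$, so that $\tau\delta^2\le D_\tau$. Let $S=\tau(I+\tau G)^{-1}$. Then $\langle a,S^{-1}a\rangle=|a|_\mu^2+\|a\|^2/\tau$, and this equals $D_\tau$ for $a=\theta_\tau$. By (C1) and the Cauchy--Schwarz inequality,
\begin{equation}\label{Sbound}
[a]\le\Gamma\sqrt{1+D_\tau}\,\langle a,S^{-1}a\rangle^{1/2},\qquad[\theta_\tau]\le\Gamma(1+D_\tau).
\end{equation}
Let $k_i\in\cV$ represent evaluation at $x^i$. Put $a_i=Sk_i$ and $l_i=a_i(x^i)=\langle a_i,S^{-1}a_i\rangle$. Then $\frac1N\sum_il_i=\operatorname{Tr}(SG)\le K$ and $(\partial_i\theta_\tau)(x^i)=\frac1N\langle\xi_i,a_i\rangle$. By \eqref{xi} and \eqref{Sbound},
\[
|\langle\xi_i,a_i\rangle|\le\Gamma\big(1+|\theta_\tau(x^i)|\big)\sqrt{(1+D_\tau)l_i}+\Gamma(1+D_\tau)l_i .
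\]
Since $A_\tau\le D_\tau$, the average of the right side over $i$ is at most $3K\Gamma(1+D_\tau)$. The atom of $\nu$ at $0$ contributes nothing, so
\[
|E_1|\le3K\Gamma(1+D)/N .
\]

\emph{Step 5: the term $E_2$.} We have $\partial_i\|r_\tau\|^2=\frac2N\langle\xi_i,y_\tau\rangle$. Hence \eqref{xi} gives
\[
|E_2|\le\frac2{N\delta^2}\int_0^\infty\zeta'(z_\tau)\Big\{\big(1+\sqrt{A_\tau}\big)|y_\tau|_\mu[y_\tau]+[\theta_\tau]\,|y_\tau|_\mu^2\Big\}\dd\tau .
\]
Where $\zeta'(z_\tau)\ne0$ we have $\|y_\tau\|\le\|r_\tau\|\le2\delta$, and so $[y_\tau]\le\Gamma(|y_\tau|_\mu+2\delta^2)$. Also
\[
2|y_\tau|_\mu^2=2\langle b,G(I+\tau G)^{-4}b\rangle\le2\langle b,G(I+\tau G)^{-3}b\rangle=-\delta^2\dot z_\tau .
\]
The terms containing $|y_\tau|_\mu^2$ are thus bounded by integrals against $\nu$. Using \eqref{Sbound}, we get
\begin{equation}\label{E2}
|E_2|\le\frac{3\Gamma}N(1+D)+\frac{4\Gamma}N\mathcal J,\qquad\mathcal J=\int_0^\infty\zeta'(z_\tau)\big(1+\sqrt{A_\tau}\big)|y_\tau|_\mu\dd\tau .
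\end{equation}

To estimate $\mathcal J$, note that $|y_\tau|_\mu$ is the speed of the curve $G^{1/2}\theta_\tau$. In an orthonormal eigenbasis of $G$, each coordinate of this curve is monotone and starts at zero. Its length on $[0,\tau]$ is therefore at most $\sqrt{KA_\tau}$. Since $A_\tau$ is nondecreasing,
\[
B_\tau:=\int_0^\tau\big(1+\sqrt{A_\sigma}\big)|y_\sigma|_\mu\dd\sigma\le2\sqrt K(1+A_\tau).
\]
Let $\eta(z)=\zeta'(\min(z,2))$ and $\Phi(z)=\int_1^z\eta$. The function $\eta$ is nondecreasing and $\zeta'\le\eta\le1$. We have $\Phi=\zeta$ on $[0,2]$, while $\Phi(z)\le z$ and $\zeta(z)\ge\frac12$ for $z\ge2$. Thus $\Phi(z)\le2z\zeta(z)$.

The functions $\eta(z_\tau)$ and $\Phi(z_\tau)$ are nonincreasing in $\tau$ and vanish for large $\tau$. Integrating by parts and using \eqref{ids},
\begin{align*}
\mathcal J&\le\int_0^\infty\eta(z_\tau)\dd B_\tau=-\int_0^\infty B_\tau\dd\eta(z_\tau)\le2\sqrt K\Big(1+\int_0^\infty\eta(z_\tau)\dot A_\tau\dd\tau\Big),\\
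\int_0^\infty\eta(z_\tau)\dot A_\tau\dd\tau&=-\delta^2\int_0^\infty\tau\dd\Phi(z_\tau)=\delta^2\int_0^\infty\Phi(z_\tau)\dd\tau\le2D .
\end{align*}
Substituting in \eqref{E2} gives $|E_2|\le19K\Gamma(1+D)/N$.

\emph{Step 6: the term $E_3$.} By (C2) and $Gy_\tau=-\dot r_\tau$,
\[
E_3=\frac2{N\delta}\Big\langle\omega,\int_0^\infty z_\tau\zeta'(z_\tau)\,\dot r_\tau\dd\tau\Big\rangle .
\]
The weight $z_\tau\zeta'(z_\tau)$ lies in $[0,3]$ and vanishes before $\tau_0=\inf\{\tau:z_\tau\le3\}$. In the eigenbasis, each coordinate of $r_\tau$ keeps its sign and is nonincreasing in absolute value. So the integral has norm at most $3\|r_{\tau_0}\|\le6\delta$, and $|E_3|\le12\Gamma/N$.

Altogether $|E_1+E_2+E_3|\le\kappa(1+D)$. Since $D\ge|\theta|_\mu^2$, this proves (iii). \qed

\section{Mass transportation of finite ensembles}\label{sec:swarm}

\subsection{The control law}

Choose $\ell$ with $1/\ell$ an integer, $\ell\le\frac1{10}$ and $4\sqrt n\,\ell\le\epsilon$. For $\beta\in\mathbb{Z}^n$, taken modulo $1/\ell$ on the torus, define the cells
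\[
U_\beta=\ell\beta+(-\ell,\ell)^n,\qquad U_\beta^*=\ell\beta+(-2\ell,2\ell)^n .
\]
Write $\beta'\sim\beta$ if $U_{\beta'}$ meets $U_\beta$. Let $\chi_\beta\in C_c^\infty(U_\beta)$ be translates of one function, with $\sum_\beta\chi_\beta^2=1$. Put $W_\beta=W(\ell\beta)$, which is comparable to $W$ on $U^*_\beta$. For $\alpha=(\beta,j)$ with $j\ge1$, let $Z_\alpha=\chi_\beta h_j$. Then $R=\sum_\alpha Z_\alpha Z_\alpha^\top$.

Let $\cT$ be the space of real $1$-periodic trigonometric polynomials with frequencies $|k|\le\Lambda$. Put
\[
\cE=\Big\{\sum_\beta\chi_\beta p_\beta+c_1H+c_2W^q:\ p_\beta\in\cT,\ c_1,c_2\in\R\Big\},\qquad\cV_\alpha=\{Z_\alpha\psi:\psi\in\cE\}.
\]
We give $\cV_\alpha\subset C_c^\infty(U_\beta)$ the $H^s$ inner product. Its dimension is bounded by an integer $K\le C\Lambda^n$. The parameters $\Lambda\ge1$ and $q$, and the tolerances $\delta_\alpha$, are chosen in the next two subsections. In both cases $\delta_\alpha$ depends only on the restriction of $\mu$ to $U_\beta^*$.

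Let $b_\alpha$, $\theta_\alpha$, $r_\alpha$ and $\sS_\alpha$ be the objects of Section \ref{sec:one} for $(Z_\alpha,\cV_\alpha,\delta_\alpha)$. The control law is
\begin{equation}\label{law}
u^i=v(x^i)+\sum_j\vartheta_j(x^i)w_j(x^i),\qquad\vartheta_j=\sum_\beta\chi_\beta\,\theta_{(\beta,j)} .
\end{equation}
It uses only agents within distance $\epsilon$ of $x^i$. Evaluating $\theta_\alpha$ requires the diagonalization of one matrix of size at most $K$, followed by scalar integrals.

Call $\alpha=(\beta,j)$ \emph{occupied} if $\mu(U_\beta)>0$. For the other indices $b_\alpha=\theta_\alpha=r_\alpha=0$, and this remains true at nearby configurations. The union $\sS=\bigcup_\alpha\sS_\alpha$ is therefore locally finite. The closed loop is
\[
\dot\bx=V(\bx)+d(t),\qquad V=(F(x^i))_{i}+\sum_\alpha V_{Z_\alpha}.
\]

\begin{lem}\label{lem:exist}
Suppose that the hypotheses of Proposition \ref{prop:key} hold for every $\alpha$. Suppose also that the solutions starting in any bounded set stay in a bounded set for as long as they exist. Then \eqref{law} is a local feedback of radius $\epsilon$, and almost every solution exists for all $t\ge0$.
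\end{lem}

\begin{proof}
The set $\sS$ is closed and has dimension at most $Nn-3$. On a bounded set of configurations only finitely many indices can be occupied. With constants depending on that set and on $N$, we have
\[
|V|^2\le C\Big(1+\sum_\alpha|\theta_\alpha|_\mu^2\Big),\qquad\dv V\ge\frac{3N}4\sum_\alpha|\theta_\alpha|_\mu^2-C .
\]
Hence $\dv V\ge c|V|^2-C$ there, and Lemma \ref{lem:avoid} in the Appendix applies.
\end{proof}

Next we compare the closed loop with the FPK equation. For $\psi\in\cE$ we have $Z_\alpha\psi\in\cV_\alpha$, so $\mu(\theta_\alpha Z_\alpha\psi)=\langle b_\alpha-r_\alpha,Z_\alpha\psi\rangle$. Moreover $\sum_\alpha\langle b_\alpha,Z_\alpha\psi\rangle=\mu(\dv(R\nabla\psi))$. Along every solution, therefore,
\begin{equation}\label{moment}
\frac{\mathrm d}{\mathrm dt}\mu_t(\psi)=\mu_t(L\psi)-\sum_\alpha\langle r_\alpha,Z_\alpha\psi\rangle+\frac1N\sum_id^i\cdot\nabla\psi(x^i),\qquad\psi\in\cE .
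\end{equation}

\begin{lem}\label{lem:compare}
Let $s>2+\frac n2$ and $\gamma=\Lambda^{2+n/2-s}$, and let $Q$ be as in Lemma \ref{lem:ref}. A solution on $[0,T]$ satisfies
\begin{multline*}
\|\mu_T-\mu_0P_T\|_{-s}\le C\gamma\big(\mu_T(W^Q)+e^{-2\lambda T}\mu_0(W^Q)\big)\\
+C\int_0^Te^{-2\lambda(T-t)}\Big((\gamma+\bar d)\,\mu_t(W^{Q+1})+\Lambda\sum_\alpha W_\beta^Q\|r_\alpha\|\Big)\dd t .
\end{multline*}
\end{lem}

\begin{proof}
Let $S_\Lambda$ periodize a function supported in one cell and truncate its Fourier series to $|k|\le\Lambda$. Put $\Pi\psi=\sum_\beta\chi_\beta S_\Lambda(\chi_\beta\psi)\in\cE$. Elementary estimates on Fourier coefficients give
\begin{equation}\label{Pi}
\begin{aligned}
\|\psi-\Pi\psi\|_{C^k(U_\beta)}&\le C\Lambda^{k+n/2-s'}\|\psi\|_{H^{s'}(U_\beta^*)}\qquad(s'>k+\tfrac n2),\\
\|\Pi\psi\|_{H^{s+1}(U_\beta)}&\le C\Lambda\|\psi\|_{H^s(U_\beta^*)}.
\end{aligned}
\end{equation}
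Let $\varphi$ be a unit observable and $\psi_t=P_{T-t}\varphi-\pi(\varphi)$. Then $\partial_t\psi_t=-L\psi_t$, and by Lemma \ref{lem:ref},
\[
\|\psi_t\|_{H^s(U_\beta^*)}\le n_\beta(t):=Ce^{-2\lambda(T-t)}W_\beta^Q .
\]
By \eqref{moment},
\[
\frac{\mathrm d}{\mathrm dt}\mu_t(\Pi\psi_t)=\mu_t\big((I-\Pi)L\psi_t-L(I-\Pi)\psi_t\big)-\sum_\alpha\langle r_\alpha,Z_\alpha\Pi\psi_t\rangle+\frac1N\sum_id^i\cdot\nabla\Pi\psi_t(x^i).
\]
The coefficients of $L$ and their derivatives are $O(W)$. Apply \eqref{Pi} with $(k,s')=(0,s-2)$ and $(2,s)$. On $U_\beta$, the integrand of the first term is at most $C\gamma W_\beta n_\beta$. Also
\[
\|Z_\alpha\Pi\psi_t\|\le C\Lambda n_\beta,\qquad|\nabla\Pi\psi_t|\le Cn_\beta,\qquad|\psi_t-\Pi\psi_t|\le C\gamma n_\beta .
\]
Integrate over $[0,T]$ and use the last bound at $t=0$ and $t=T$. The claim follows, because $\mu_T(\psi_T)-\mu_0(\psi_0)=\mu_T(\varphi)-\mu_0(P_T\varphi)$.
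\end{proof}

\subsection{Proof of Theorem \ref{thm:Rn}}

\emph{Step 1: parameters.} Take
\[
\Lambda=N^{\frac{1-p}{n+4}},\qquad\delta_\alpha=\delta=\frac{\Lambda^{n+2}}N,\qquad\text{and an integer }q\ge\frac{(n+Q)(n+4)}{1-p}.
\]
Then $\Lambda^2\delta=N^{-p}$, $\gamma\le N^{-p}$, $N^{(n+Q)/q}\le\Lambda$ and $q\ge Q+1$. By Sobolev embedding, $[a]\le C\|a\|$ on $\cV_\alpha$, uniformly in $\alpha$. So (C1) holds with $\Gamma=C/\delta$, and (C2) holds with $\omega=0$. We get $\kappa\le C\Lambda^{-2}$, and Proposition \ref{prop:key} applies for large $N$.

\emph{Step 2: confinement and existence.} Each derivative of $W^q$ of positive order is $O(W^{q-1/2})$. Thus $\|Z_\alpha W^q\|\le CW_\beta^{q-1/2}$, and
\[
LW^q\le-cW^q+CW^{q-1/2}
\]
with the constant $c$ of H3. By Proposition \ref{prop:key}(ii) and Sobolev embedding, $\|r_\alpha\|\le\|b_\alpha\|\le C\mu(U_\beta)$. Taking $\psi=W^q$ in \eqref{moment} gives
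\[
\frac{\mathrm d}{\mathrm dt}\mu_t(W^q)\le-c\,\mu_t(W^q)+C\mu_t(W^{q-1/2})\le-\frac c2\mu_t(W^q)+C .
\]
We may assume $\lambda\le c/2$. Then
\begin{equation}\label{Wq}
\mu_t(W^q)\le e^{-\lambda t}\mu_0(W^q)+C .
\end{equation}
By Lemma \ref{lem:exist}, almost every solution is global.

\emph{Step 3: summing over cells.} There are at most $CN^{n/q}$ indices with $W_\beta\le N^{1/q}$. The other indices satisfy $W_\beta^Q\le N^{Q/q-1}W_\beta^q$. Each agent lies in a bounded number of cells, so the sum of $W_\beta^q$ over occupied indices is at most $CN\mu(W^q)$. Therefore
\begin{equation}\label{occ}
\sum_{\alpha\text{ occupied}}W_\beta^Q\le CN^{(n+Q)/q}\mu(W^q)\le C\Lambda\,\mu(W^q).
\end{equation}
Since $\|r_\alpha\|\le2\delta$, it follows that
\[
\Lambda\sum_\alpha W_\beta^Q\|r_\alpha\|\le C\Lambda^2\delta\,\mu(W^q)=CN^{-p}\mu(W^q).
\]
Lemma \ref{lem:compare} and \eqref{Wq} now give \eqref{main1b}. Lemma \ref{lem:ref} gives $\|\rho_t-\pi\|_{-s}\le Ce^{-2\lambda t}\mu_0(W^Q)$, and \eqref{main1} follows. \qed

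\subsection{Proof of Theorem \ref{thm:torus}}

The choice $\Gamma=C/\delta$ forces $\delta\gg K/N$. To go below this level we make the tolerance proportional to the current local error. When that error is small the agents are well spread, and the term $|a|_\mu$ in (C1) becomes effective.

\emph{Step 1: parameters.} Take $\Lambda=N^{1/(2n+5)}$, so that $\gamma=N^{-p}$. Let $p_\beta\in\cT$ represent the functional $p'\mapsto(\mu-\pi)(\chi_\beta p')$ on $\cT$ in the $H^s$ inner product. For $\alpha=(\beta,j)$ put
\[
\sigma_\beta=\Big(\gamma^2+\sum_{\beta'\sim\beta}\|p_{\beta'}\|_{H^s}^2\Big)^{1/2},\qquad\delta_\alpha=\Lambda^{-2}\sigma_\beta .
\]
This tolerance is smooth and positive, and depends only on $\mu$ in $U_\beta^*$. It satisfies
\begin{equation}\label{deltabound}
\delta_\alpha\le C\Lambda^{-2}\big(\gamma+\|\mu-\pi\|_{-s}\big).
\end{equation}

\emph{Step 2: conditions (C1) and (C2).} We have $\partial_i\|p_{\beta'}\|_{H^s}^2=\frac2NZ_\alpha(\chi_{\beta'}p_{\beta'})(x^i)$. Hence $\partial_i\delta_\alpha=\omega(x^i)/N$, where
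\[
\omega=\Lambda^{-2}\sigma_\beta^{-1}Z_\alpha\sum_{\beta'\sim\beta}\chi_{\beta'}p_{\beta'}\in\cV_\alpha,\qquad\|\omega\|\le C\Lambda^{-1}.
\]

Let $a\in\cV_\alpha$. Only indices $\beta'\sim\beta$ contribute to $\Pi(a^2)$. Using \eqref{Pi} and the product estimate $\|a^2\|_{H^s}\le C\|a\|_{L^\infty}\|a\|_{H^s}$,
\[
|(\mu-\pi)(a^2)|\le|(\mu-\pi)(\Pi(a^2))|+2\|a^2-\Pi(a^2)\|_{L^\infty}\le C\sigma_\beta\|a\|_{L^\infty}\|a\| .
\]
Splitting the Fourier series of $a$ at frequency $\Lambda$ gives
\begin{equation}\label{split}
\|a\|_{C^k}\le C\Lambda^{k+n/2}\|a\|_{L^2}+C\gamma\|a\|,\qquad k\le2 .
\end{equation}
Since $\pi\ge c$ and $\gamma\le\sigma_\beta$, we obtain
\[
\|a\|_{L^2}^2\le C|a|_\mu^2+C\sigma_\beta\|a\|\big(\Lambda^{n/2}\|a\|_{L^2}+\sigma_\beta\|a\|\big).
\]
Hence $\|a\|_{L^2}\le C|a|_\mu+C\Lambda^{n/2}\sigma_\beta\|a\|$. Using \eqref{split} once more,
\[
[a]\le C\|a\|_{C^2}\le C\Lambda^{n+2}\big(|a|_\mu+\sigma_\beta\|a\|\big)\le C\Lambda^{n+4}\big(|a|_\mu+\delta_\alpha\|a\|\big).
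\]
So (C1) and (C2) hold at every configuration with $\Gamma=C\Lambda^{n+4}$. Then $\kappa\le C\Lambda^{2n+4}/N=C\Lambda^{-1}$. For large $N$, Lemma \ref{lem:exist} shows that almost every solution is global.

\emph{Step 3: a small-gain argument.} Let $e(t)=\|\mu_t-\pi\|_{-s}$, which is bounded because $s>n/2$. By invariance of $\pi$,
\[
\mu_0(P_T\varphi)-\pi(\varphi)=(\mu_0-\pi)(P_T\varphi-\pi(\varphi)),
\]
so $\|\mu_0P_T-\pi\|_{-s}\le Ce^{-2\lambda T}e(0)$. Lemma \ref{lem:compare}, the bound $\|r_\alpha\|\le2\delta_\alpha$ and \eqref{deltabound} give
\[
e(T)\le Ce^{-2\lambda T}e(0)+C(\gamma+\bar d)+\frac C\Lambda\int_0^Te^{-2\lambda(T-t)}e(t)\dd t .
\]
Let $X=\sup_{t\ge0}e(t)/(e^{-\lambda t}e(0)+\gamma+\bar d)$, which is finite. The last inequality implies $X\le C+CX/\Lambda$. For large $N$ we get $X\le2C$, which is \eqref{main2}. \qed

\subsection{Proof of Theorem \ref{thm:effort}}

We use the joint entropy argument of \cite{BBG}. Let $\dv_\pi V=\dv V-\sum_iV^i\cdot\nabla H(x^i)$ be the divergence with respect to $\pi^{\otimes N}$, and let $a_\alpha=Z_\alpha H\in\cV_\alpha$. Assumption H1 says that $\dv F-F\cdot\nabla H=\sum_\alpha\big(a_\alpha^2-\dv(a_\alpha Z_\alpha)\big)$. Hence
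\[
\mu(\dv F-F\cdot\nabla H)=\sum_\alpha\big(|a_\alpha|_\mu^2-\mu(\theta_\alpha a_\alpha)-\langle r_\alpha,a_\alpha\rangle\big).
\]
Proposition \ref{prop:key} then gives, with sums over occupied indices,
\begin{align*}
\frac1N\dv_\pi V&\ge\sum_\alpha\big(|\theta_\alpha-a_\alpha|_\mu^2-\kappa|\theta_\alpha|_\mu^2-\kappa-2\delta_\alpha\|a_\alpha\|\big)\\
&\ge(1-2\kappa)\sum_\alpha|\theta_\alpha-a_\alpha|_\mu^2-\sum_\alpha\big(2\kappa|a_\alpha|_\mu^2+\kappa+2\delta_\alpha\|a_\alpha\|\big).
\end{align*}
The last sum is at most $C\Lambda^{-1}\mu(W^q)$. On $\R^n$ each of its terms is at most $C\Lambda^{-2}W_\beta$, and \eqref{occ} applies. On the torus it has a fixed number of terms, each at most $C\Lambda^{-1}$. Since $\sum_\beta\chi_\beta^2=1$, the Cauchy--Schwarz inequality also gives
\[
\sum_j|\vartheta_j-h_jH|_\mu^2\le\sum_\alpha|\theta_\alpha-a_\alpha|_\mu^2 .
\]

Let $Y=\int_0^T\dv_\pi V(\bx(t))\dd t$, viewed as a function of $\bx(0)$. The time-$T$ flow is a diffeomorphism from an open set of full measure onto its image. Its Jacobian with respect to $\pi^{\otimes N}$ is $e^Y$, so $\int e^Y\dd\pi^{\otimes N}\le1$. The variational formula for relative entropy gives $\mathbb{E}Y\le N\,\KL(\rho_0\|\pi)$. Now combine the preceding bounds, using \eqref{Wq} on $\R^n$. The theorem follows with $N^a=\Lambda$. \qed

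\section{Fundamental limitations}\label{sec:limits}

The first limitation holds for every configuration, whatever the controller. The bound on the torus is the classical lower bound for quadrature.

\begin{prop}\label{prop:lower}
Fix $s$ and let $N$ be large. If $M=\R^n$ and H1--H3 hold, every configuration satisfies $\|\mu-\pi\|_{-s}\ge N^{-1}e^{-C\sqrt{\ln N}}$. If $M=\T^n$, every configuration satisfies $\|\mu-\pi\|_{-s}\ge cN^{-s/n}$.
\end{prop}

\begin{proof}
Let $M=\R^n$. For small $c>0$, H3 gives $Le^{cW}\le C-e^{cW}$. The invariant measure therefore satisfies $\pi(e^{cW})\le C$. Take $\varphi\in C_c^\infty(B_2(0))$ with $0\le\varphi\le1$ and $\varphi=1$ on $B_1(0)$. By continuity there is $z$ with $\pi(\varphi(\cdot-z))=\frac1{2N}$, and the moment bound gives $|z|\le C\sqrt{\ln N}$.

If some agent lies in $B_1(z)$, then $(\mu-\pi)(\varphi(\cdot-z))\ge\frac1{2N}$. Otherwise $\varphi(2(\cdot-z))$ vanishes at every agent. Its $\pi$-integral is at least $e^{-C(1+|z|)}/N$, because $H$ varies by at most $C(1+|z|)$ on $B_2(z)$.

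Let $M=\T^n$ and divide it into $k^n$ equal cubes, with $2N\le k^n\le CN$. At least half of the cubes have no agent in their interior. Place a rescaled bump in each of these. The sum vanishes at every agent, has $\pi$-integral at least $c$, and has $H^s$ norm at most $Ck^s$.
\end{proof}

The second limitation concerns the singular set. Coinciding agents cannot be separated by a common smooth rule, so a singularity at collisions is expected. It is not enough. A different topological obstruction, for collective steering by linear feedback, appears in \cite{AG}. Let $\mathscr C\subset M^N$ be the set of configurations with distinct agents.

\begin{thm}\label{thm:obstruction}
Let $n\ge2$ and $N\ge2$. Let $(t,\bx)\mapsto X_t(\bx)$ be a continuous map $[0,\infty)\times\mathscr C\to\mathscr C$ with $X_0=\mathrm{id}$, and let $\mu_t$ be the empirical measure of $X_t(\bx)$. For each $t\ge0$ there is a nonempty open set of initial configurations in $B_{1/3}(0)^N$ on which
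\[
\|\mu_t-\pi\|_{-s}\ge c_0 ,
\]
where $c_0>0$ depends only on $\pi$ and $s$. In particular, for fixed constants, large $N$ and $\bar d=0$, such a closed loop cannot satisfy \eqref{main1} or \eqref{main2} for almost every initial configuration.
\end{thm}

\begin{proof}
For $\omega=(\omega_2,\dots,\omega_N)\in(S^{n-1})^{N-1}$, start from $x^1=0$ and $x^k=\frac k{4N}\omega_k$. These points are distinct. On the torus, lift the trajectories to $\R^n$. The maps
\[
\omega\longmapsto\Big(\frac{x^k(t)-x^1(t)}{|x^k(t)-x^1(t)|}\Big)_{k=2}^N
\]
form a homotopy of self-maps of the closed connected manifold $(S^{n-1})^{N-1}$, starting at the identity. Each has degree one and is therefore onto. So for each $t$ there is an $\omega$ for which all agents lie, at time $t$, on one line parallel to the first axis.

Fix nonnegative bumps supported in $B_{1/8}(0)$ and $B_{1/8}(e_2/2)$. The line misses the support of at least one of them, which gives $\|\mu_t-\pi\|_{-s}\ge2c_0$. By continuity, the bound $c_0$ holds near this initial configuration. Finally, the right sides of \eqref{main1} and \eqref{main2} are smaller than $c_0$ on $B_{1/3}(0)^N$ once $N$ and $t$ are large.
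\end{proof}

\begin{rem}
The theorem covers every forward complete closed loop that is locally Lipschitz on $M^N$ and symmetric in the agents, since uniqueness of solutions then keeps distinct agents distinct. This includes the untruncated Gaussian kernel implementation of \cite{WLF} whenever it is forward complete. The theorem excludes a uniform estimate. It does not exclude convergence with a settling time that is unbounded on bounded sets of initial configurations.
\end{rem}

\section{Linear systems and nonlinear examples}\label{sec:examples}

\subsection{Linear systems and Gaussian terminals}

The controllability criterion of \cite[Corollaries 1 and 2]{WLF} has the following finite counterpart.

\begin{cor}
Consider agents $\dot x=Ax+Bu$ on $\R^n$. Suppose that $(A,B)$ is controllable and that $\Sigma\succ0$ satisfies
\[
A\Sigma+\Sigma A^\top+B\Theta+\Theta^\top B^\top+BB^\top=0
\]
for some $\Theta$. Then Theorems \ref{thm:Rn} and \ref{thm:effort} hold for $\pi=\mathscr N(0,\Sigma)$. Such a $\Sigma$ exists for every controllable pair. If $(A,B)$ is not controllable, then the conclusion \eqref{main1} fails for large $N$, for every positive target density and every control law.
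\end{cor}

\begin{proof}
Put $A_{cl}=A+B\Theta\Sigma^{-1}$, $F=A_{cl}x$ and $h_j=Be_j/\sqrt2$. The matrix equation reads $A_{cl}\Sigma+\Sigma A_{cl}^\top+BB^\top=0$, which is H1. Controllability gives H2, and together with this equation it shows that $A_{cl}$ is Hurwitz. A quadratic Lyapunov function gives H3. To find $\Sigma$, choose any stabilizing gain and solve the same Lyapunov equation.

If $(A,B)$ is not controllable, there is $\xi\ne0$ with $\xi^\top e^{At}B\equiv0$. For $\bar d=0$ we then have $\xi^\top x^i(t)=\xi^\top e^{At}x^i(0)$ under all controls. For each $t$, all sufficiently small initial configurations satisfy $|\xi^\top x^i(t)|\le1$ for every $i$. A bump outside this slab gives $\|\mu_t-\pi\|_{-s}\ge c$.
\end{proof}

\subsection{The kinetic model}

Let $\dot x_1=x_2$ and $\dot x_2=u$, with $x_1,x_2\in\R^m$, and let $\pi\propto e^{-\Psi(x_1)-|x_2|^2/2}$. Assume that $\Psi$ is smooth, that its derivatives of order at least two are bounded, and that $x_1\cdot\nabla\Psi\ge c|x_1|^2-C$. The potential may have many wells.

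Take $v=-\nabla\Psi-x_2$ and $w_j=e_j$. Then H1 holds, and the constant fields $h_j$ and $[h_j,F]$ give H2. For small $c'>0$, the function $W_0=\Psi+\frac12|x_2|^2+c'x_1\cdot x_2$ grows quadratically, and
\[
F\cdot\nabla W_0=-(1-c')|x_2|^2-c'x_1\cdot\nabla\Psi-c'x_1\cdot x_2\le-cW_0+C .
\]
A positive multiple of $W_0$, plus a constant, satisfies H3. So Theorems \ref{thm:Rn} and \ref{thm:effort} apply.

\subsection{Vehicles that cannot stop}

Consider $\dot x_1=\cos x_3$, $\dot x_2=\sin x_3$, $\dot x_3=u$ on the three-dimensional torus, with periods rescaled so that $x_3$ is an angle. Let $\pi=e^{-H(x_1,x_2)}$ be any smooth positive spatial density, with uniform headings. Take
\[
v=\partial_{x_1}H\,\sin x_3-\partial_{x_2}H\,\cos x_3,\qquad w_1=1 .
\]
Then $\dv(\pi F)=0$ and $R\nabla\pi=0$, so H1 holds. The fields $h_1$, $[h_1,F]$ and $[h_1,[h_1,F]]$ span at every point, so H2 holds. By Theorem \ref{thm:torus}, such vehicles can maintain the density $\pi$ for all time, to any prescribed order in $1/N$ on sufficiently smooth observables.

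\section{Conclusion}

For uniformly hypoelliptic reference models, with growth and confinement conditions on $\R^n$, stable mass transportation can be carried out by finitely many deterministic agents with local sensing. The estimates hold along almost every trajectory and for all time. On smooth observables they are more accurate than independent sampling. The feedback has a singular set, and in dimension at least two singularities at collisions alone would not suffice.

Some questions remain open. On the torus there is a gap between our exponent and the lower-bound exponent $s/n$. Assumption H3 excludes drifts with unbounded derivatives, such as the three-dimensional example of \cite{WLF} with nonconstant coupling. We have also not treated input saturation, measurement errors or sampling in time.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:ref}]
The diffusion generated by $L$ has smooth, globally Lipschitz coefficients. By H1, $\pi(L\varphi)=0$ for $\varphi\in C_c^\infty$. So $\pi$ is invariant, by Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}.

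For $t\le1$, write $P_t\varphi=\mathbb{E}\,\varphi\circ X_t$, where $X_t$ is the stochastic flow, and differentiate. The spatial derivatives of $X_t$ have moments of all orders, bounded uniformly in $x$. On the torus the same holds for their suprema over $x$, and for the inverse flow \cite{Kun}. This gives both estimates for $t\le1$.

For $t\ge1$ we use three published results.
\begin{enumerate}
\item[(a)] Suppose that the vector fields have bounded derivatives of every positive order and satisfy H2. Then $P_t$ has a smooth density for $t>0$, and the moments of the inverse Malliavin matrix at time one grow at most polynomially in $x$ \cite{KS}. Integration by parts gives $|\nabla^kP_1\varphi|\le C_kW^{Q_k}(P_1\varphi^2)^{1/2}$ for bounded measurable $\varphi$.
\item[(b)] Suppose that a Markov semigroup on $L^1$ has transition densities and a unique invariant density, which is positive. Then every density converges to it in $L^1$ \cite{PR}.
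\item[(c)] Suppose that $LW\le-cW+C$. Suppose also that, on each sublevel set of $W$, the laws $P_t(x,\cdot)$ overlap pairwise by a fixed positive amount for all large $t$. Then $|P_t\varphi-\pi(\varphi)|\le Ce^{-2\lambda t}W\|\varphi\|_{L^\infty}$ for some $\lambda>0$. This is Harris' theorem; see \cite{HMS}.
\end{enumerate}
If $\rho\ne\pi$ were another invariant density, then $(\rho-\pi)^+$ would be invariant. The set $E=\{\rho>\pi\}$ would then satisfy $P_11_E=1_E$ almost everywhere. This is impossible, because $P_11_E$ is continuous by (a) and $M$ is connected.

By (b), $P_t(x,\cdot)\to\pi$ in total variation for each $x$. The convergence is uniform on compact sets, since $x\mapsto P_1(x,\cdot)$ is continuous in total variation. The drift condition in (c) follows from H3 and is trivial on the torus. So (c) applies. Finally, apply (a) to $P_{t-1}\varphi-\pi(\varphi)$ and use $P_1W^2\le CW^2$. This gives the estimate on $\R^n$. On the torus the density in (a) is bounded, so $\|P_{1/2}\varphi\|_{L^\infty}\le C\|\varphi\|_{L^2}$. The same argument applied to $P_{1/2}\varphi$ covers $t\ge3/2$, and the flow estimate covers $t\le3/2$.
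\end{proof}

The second part of the next proof is a version of Aizenman's argument for measure-preserving flows \cite{Aiz}. Both the dimension bound and the divergence inequality are needed. For example, $V=-1/x$ on $\R\setminus\{0\}$ has $\dv V=|V|^2$, and all its trajectories reach the origin.

\begin{lem}\label{lem:avoid}
Let $\sS\subset M^N$ be closed with Hausdorff dimension at most $Nn-3$. Let $V$ be smooth outside $\sS$ and let $d$ be bounded and continuous. Suppose that on each bounded set, $\dv V\ge c|V|^2-C$ outside $\sS$, for some $c,C>0$. Suppose also that the solutions of $\dot\bx=V(\bx)+d(t)$ starting in any bounded set stay in a bounded set for as long as they exist. Then almost every solution exists, outside $\sS$, for all $t\ge0$.
\end{lem}

\begin{proof}
In this proof constants may depend on $N$. Fix $T>0$, a bounded open set $B_0$, and a compact set $B$ containing all trajectories that start in $B_0$. Take $\chi\in C_c^\infty(M^N)$ equal to one on $B$.

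The compact set $\sS\cap\operatorname{supp}\chi$ can be covered by finitely many open balls whose radii $\varrho_l$ make $\sum_l\varrho_l^{Nn-2}$ arbitrarily small. Take the maximum of the standard cutoffs on the doubled balls and mollify it. This gives smooth functions $0\le\xi_k\le1$, equal to one near $\sS\cap\operatorname{supp}\chi$, with $\|\xi_k\|_{H^1}\to0$.

The function $\varphi_k=\chi(1-\xi_k)$ has compact support outside $\sS$. Hence
\[
c\int\varphi_k^2|V|^2\le C+\int\varphi_k^2\dv V\le C+2\|\varphi_kV\|_{L^2}\|\nabla\varphi_k\|_{L^2}.
\]
So $\|\varphi_kV\|_{L^2}$ is bounded, and Fatou's lemma gives $V\in L^2(B)$.

Let $X_t$ be the flow, and let $E$ be the set of $\bx\in B_0\setminus\sS$ whose existence time $T^*(\bx)$ is at most $T$. Such a solution leaves every compact subset of $M^N\setminus\sS$, so it approaches $\sS\cap B$. Thus, for every $k$ and every $\bx\in E$,
\[
1\le\xi_k(\bx)+\int_0^{T^*(\bx)}\big(|\nabla\xi_k|\,(|V|+\sup|d|)\big)(X_t(\bx))\dd t .
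\]
On its domain in $B_0$, the map $X_t$ is injective with Jacobian at least $e^{-Ct}$. Integrating over $E$ and changing variables gives
\[
|E|\le\|\xi_k\|_{L^1(B_0)}+Te^{CT}\|\nabla\xi_k\|_{L^2}\,\big\||V|+\sup|d|\big\|_{L^2(B)} .
\]
The right side tends to zero, so $E$ is null. A countable union over $T$ and $B_0$ completes the proof.
\end{proof}

\end{document}
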